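# Gradient Cluster Imbalance Without Separation: Sharp Rates and a Sharp Orthogonality Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When per-sample gradients form orthogonal clusters of unequal frequency, gradient descent (GD) is slow to fit the rare ones. The existing guarantee for smooth convex losses requires exact orthogonality, even between gradients evaluated at different parameters. We prove a stronger guarantee, for the same step-size, assuming only approximate orthogonality between gradients evaluated at the same parameter. For $m$ clusters following Zipf's law, GD reaches relative error $\varepsilon$ in $O(m^{1-\theta})$ iterations. Here $\theta=c\varepsilon/(1-\varepsilon+c\varepsilon)$, and $c$ is the ratio of the smallest to the largest initial cluster error. This improves the known bound $O(m^{1-c\varepsilon})$ whenever $c<1$, and it is tight. Momentum reduces the count to $O(m^{(1-\theta)/2})$, which is optimal among deterministic first-order methods. Both guarantees tolerate between-cluster cosines of order $1/(m^{1-\theta}\log m)$. This tolerance is sharp up to a constant: beyond it, no deterministic first-order method has any finite iteration bound. The upper bounds cover all power laws and extend to random directions with more clusters than parameters.

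## 1 Introduction

Heavy-tailed frequencies are a leading explanation for the poor performance of GD on language data (Kunstner et al., 2024). Kunstner and Bach (2025) quantify the effect on a linear bigram model, where Zipf's law makes the iteration count nearly linear in the vocabulary size. Anonymous (2027) finds a similar imbalance in hidden layers, in the form of nearly orthogonal clusters of per-sample gradients. Theorem 1 of that work bounds the iteration count of GD on smooth convex mixtures of such clusters.

That theorem assumes more than the measurements show. The measurements compare gradients at a common parameter and find small cosines. The theorem requires *strong separation*: gradients from different clusters are exactly orthogonal wherever each is evaluated. The objective then splits into independent problems, and a theory for interacting clusters is left open. The theorem also comes without a lower bound.

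We therefore ask: how much orthogonality does the guarantee need, and what is the best rate it allows?

### 1.1 Contributions

**Convergence without separation.** We prove the guarantee under a bound $\mu$ on cosines at a common parameter, keeping the original step-size and the last iterate. The average loss can now have curvature far above the usual stability limit for that step-size. A new descent lemma handles this.

**Sharp rates.** We find the exact worst-case exponent of GD under Zipf's law and show that momentum halves it. No deterministic first-order method does better.

**A sharp threshold.** The admissible $\mu$ is, up to constants, the frequency of the rarest cluster that must be learned.

| Zipf's law | Anonymous (2027) | This paper |
|---|---|---|
| Gradients compared at | all pairs of parameters | a common parameter |
| Admissible cosine | $0$ | $\Theta\big(1/(m^{1-\theta}\log m)\big)$ |
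| GD | $O(m^{1-c\varepsilon})$ | $\Theta(m^{1-\theta})$ |
| Best deterministic first-order method | not studied | $\Theta(m^{(1-\theta)/2})$ |

## 2 Structure in Gradients Without Separation

The data follow a mixture $\mathcal D=\sum_{k=1}^m\pi_k\mathcal D_k$, where $\pi_1\ge\dots\ge\pi_m>0$ and $\mathcal D_k$ is supported on the cluster $\mathcal C_k$. Write $\mathcal L_k(w)=\mathbb E_{z\sim\mathcal D_k}\ell(w;z)$ and $\mathcal L=\sum_k\pi_k\mathcal L_k$, with losses and gradients assumed integrable. A point $w$ has *relative error* at most $\varepsilon$ if
$$\mathcal L(w)-\inf\mathcal L\le\varepsilon\,(\mathcal L(w_0)-\inf\mathcal L).$$
The first two hypotheses are those of Anonymous (2027).

**Condition 1.** *Each $\ell(\cdot\,;z)$ is convex and $L$-smooth on $\mathbb R^d$.*

**Assumption 1** (Comparable clusters). *Each $\mathcal L_k$ has a minimizer $w^{k*}$ with $\|w_0-w^{k*}\|\le R$. The gaps $\Delta_k:=\mathcal L_k(w_0)-\mathcal L_k(w^{k*})$ lie in $[\Delta_{\min},\Delta_{\max}]$, where $\Delta_{\min}>0$.*

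Let $\sigma$ be an upper bound on $\max_k\mathbb E_{z\sim\mathcal D_k}\|\nabla\ell(w^{k*};z)\|$. It will affect the admissible cosine but not the iteration count. The clusters need not share a minimizer. We replace strong separation by the following.

**Assumption 2** (Approximate orthogonality). *For every $w$, all $j\ne k$, and all $z\in\mathcal C_j$, $z'\in\mathcal C_k$,*
$$|\langle\nabla\ell(w;z),\nabla\ell(w;z')\rangle|\le\mu\,\|\nabla\ell(w;z)\|\,\|\nabla\ell(w;z')\|.$$

This is the between-cluster part of Definition 1 in Anonymous (2027), imposed at each $w$. Strong separation implies it with $\mu=0$. Strong separation also makes $\mathcal L$ smooth with constant $\pi_1L$, which justifies the step-size $1/(\pi_1L)$. That justification fails for every $\mu>0$.

**Example 1.** *Let $0<\mu\le1$, $w=(x_1,\dots,x_m,y)$, and $\ell(w;k)=h(x_k+\psi(y))$. Here $h(0)=\psi(0)=0$, $h'(t)$ is $t$ clipped to $[0,1]$, and $\psi'(y)$ is $y$ clipped to $[-\sqrt\mu,\sqrt\mu]$.*

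These losses are convex and $3$-smooth. Their gradients are multiples of $(e_k,\psi'(y))$, so Assumption 2 holds. However, $\partial_y^2\mathcal L=1$ whenever all $x_k\ge1$ and $|y|<\sqrt\mu$. The step-size $1/(3\pi_1)$ therefore exceeds the classical stability limit by an unbounded factor as $\pi_1\to0$.

## 3 Approximate Orthogonality and Optimization Dynamics

Unless stated otherwise, $\pi_k=k^{-\alpha}/H$ with $H=\sum_{k\le m}k^{-\alpha}$. For $\varepsilon\in(0,1)$, define
$$c=\frac{\Delta_{\min}}{\Delta_{\max}},\qquad\theta=\frac{c\varepsilon}{1-\varepsilon+c\varepsilon},\qquad
\kappa=\begin{cases}m^\alpha&0\le\alpha<1,\\ m^{1-\theta}&\alpha=1,\\ 1&\alpha>1,\end{cases}\qquad\mu_*=\frac{\pi_1}{\kappa}.$$
In the three regimes, $\mu_*$ has order $1/m$, $1/(m^{1-\theta}\log m)$, and $1$. Constants may depend on $\alpha,\varepsilon,L,R,\Delta_{\min},\Delta_{\max},\sigma$, but never on $m$ or $d$.

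### 3.1 Consequences for gradient descent and momentum

Set $\eta=1/(\pi_1L)$. We study GD, $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$, and Nesterov's method in the coupled form of Allen-Zhu and Orecchia (2017). With $v_0=w_0$, the latter is
$$x_t=\frac{t\,w_t+2v_t}{t+2},\qquad w_{t+1}=x_t-\eta\nabla\mathcal L(x_t),\qquad v_{t+1}=v_t-\frac{\eta(t+1)}{200}\nabla\mathcal L(x_t).\tag{1}$$

**Theorem 1.** *There are constants $C,c_0>0$, with $C$ independent of $\sigma$, such that the following holds for all large $m$. Under Condition 1 and Assumptions 1 and 2 with $\mu\le c_0\mu_*$, the last iterate has relative error at most $\varepsilon$ after*
$$T=\lceil C\kappa\rceil\ \text{ steps of GD},\qquad\text{or}\qquad T=\big\lceil20\sqrt{\lceil C\kappa\rceil}\,\big\rceil\ \text{ steps of (1)}.$$

*Proof sketch.* Although $\nabla\mathcal L$ can turn quickly, approximate orthogonality prevents its norm from changing quickly. Comparing a gradient step with a proximal step turns this into a descent inequality with a small error. Both methods then compete with the proximal point of $w_0$. The loss at that point can be bounded using only the gradients evaluated there, so no orthogonality across parameters is needed. The full proof is in Appendix A. □

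Since $\theta\ge c\varepsilon$, the case $\mu=0$ contains Theorem 1 of Anonymous (2027). It improves the Zipf exponent whenever $c<1$. For $c=\varepsilon=1/2$, the earlier bound is $m^{3/4}$, while ours is $m^{2/3}$ for GD and $m^{1/3}$ with momentum.

### 3.2 Limits for first-order methods

A *deterministic first-order method* adaptively queries the value and gradient of $\mathcal L$ at $T$ points and then returns a point. It may know the frequencies and all the constants.

**Theorem 2.** *Let $0<\alpha\le1$ and $\Delta_{\max}<LR^2/2$. There are constants $c',C',\varepsilon_0>0$, with $\varepsilon_0$ independent of $\varepsilon$, such that the following holds for all large $m$. In each case below, some problem satisfying Condition 1 and Assumptions 1 and 2 leaves the method with relative error greater than $\varepsilon$.*

*(a) The method is GD with any step-sizes in $[0,2/(\pi_1L)]$, $T\le c'\kappa$, and $\mu=0$.*

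*(b) The method is any deterministic first-order method, $T\le c'\sqrt\kappa$, and $\mu=0$. If $\alpha<1$, we also require $\varepsilon\le\varepsilon_0$.*

*(c) The method is any deterministic first-order method, $T$ is any finite budget, and $\mu\ge C'\mu_*$.*

*The problems are quadratic, have $\sigma=0$, and have a minimizer common to all clusters. Those in (a) and (b) are strongly separated.*

Smoothness always gives $\Delta_k\le LR^2/2$, so the restriction on $\Delta_{\max}$ excludes only the boundary case.

*Proof sketch.* We give frequent clusters the gap $\Delta_{\min}$ and rare clusters the gap $\Delta_{\max}$. For (b), each cluster has a spread of eigenvalues, so a low-degree residual polynomial cannot fit rare clusters without becoming large on frequent ones. For (c), we tilt the rare clusters slightly so that their directions cancel on average. Progress then depends on a weak shared component, which can be made arbitrarily hard to optimize. See Appendix B. □

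Part (b) applies to full-batch Adam and Muon. Orthogonality alone therefore cannot give them rates independent of $m$. Some further hypothesis, such as the alignment assumptions of Anonymous (2027), is necessary.

### 3.3 More clusters than parameters

The construction in (c) coordinates many small correlations. Larger cosines are admissible if their combined effect is small. Define
$$N(w)^2=\sum_k\pi_k^2\|\nabla\mathcal L_k(w)\|^2,\qquad\Gamma(w)=\mathbb E_{z\sim\mathcal D}\|\nabla\ell(w;z)\|.$$

**Assumption 3** (Orthogonality on average). *For every $w$,*
$$\big|\,\|\nabla\mathcal L(w)\|^2-N(w)^2\big|\le\tfrac1{100}N(w)^2+\mu\,\Gamma(w)^2.$$

**Theorem 3.** *Theorem 1 holds with Assumption 3 in place of Assumption 2, provided the tolerance for $\alpha=1$ is reduced to $\mu\le c_0\mu_*/H$.*

**Corollary 1.** *Let $\alpha=1$, $w_0=0$, and $\ell(w;k)=\phi_k(\langle u_k,w\rangle)$, where the scalar functions $\phi_k$ satisfy Condition 1 and Assumption 1. Let the $u_k$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. If $d\ge C''m^{1-\theta}\log^3m$ for a large enough constant $C''$, both rates of Theorem 1 hold with probability tending to one.*

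This allows $d=o(m)$, where strong separation is impossible.

## 4 Discussion

The slowdown caused by cluster imbalance can be characterized without decomposing the objective. Under Zipf's law, the single quantity $\kappa=m^{1-\theta}$ determines the GD complexity $\kappa$, the optimal complexity $\sqrt\kappa$, and the admissible cosine $\pi_1/\kappa$.

The closest results are those of Anonymous (2027), whose split into frequent and rare clusters we reuse, and Kunstner and Bach (2025), whose exponent $1-\varepsilon$ we recover at $c=1$. Velikanov and Yarotsky (2024) give tight rates, including accelerated ones, for quadratics under power-law spectral conditions. Benhaim et al. (2026) study cross-entropy and observe experimentally that momentum improves the scaling with dimension. Kim et al. (2026) allow non-orthogonal Gaussian embeddings in an associative memory with $\alpha>1$, analyzing one exact step and an approximation of the later dynamics.

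Inner products between gradients at a common parameter also underlie gradient diversity (Yin et al., 2018), gradient confusion (Sankararaman et al., 2020), and the correlation condition of Hermant et al. (2024). Those works use them to control stochastic updates. Zhang and Yin (2013) and Mishkin et al. (2024) show that smoothness along the steps can replace global smoothness. Here the required descent is instead derived from approximate orthogonality.

Our results concern full gradients and convex losses, and the constants are not optimized. The orthogonality assumptions must hold at every parameter. The lower bounds use high dimension, and they do not cover randomized methods or methods that inspect per-sample gradients.

# Appendix

## A Proofs of the upper bounds

Sections A.1–A.3 apply to arbitrary frequencies. Define
$$E_k=\mathcal L_k-\min\mathcal L_k,\qquad E=\sum_k\pi_kE_k,\qquad V=E+\frac{\sigma^2}{2L},\qquad G^2=2\sigma^2+2L^2R^2,\qquad\nu=\frac{\mu}{\pi_1}.$$
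The functions $\mathcal L$, $E$, and $V$ differ by constants. Put $\Delta=E(w_0)$. Since $\Delta_k\le LR^2/2$, we have $\Delta\le LR^2/2$ and $4LV(w_0)\le G^2$. Since $\inf E\ge0$, any $w$ with $E(w)\le\varepsilon\Delta$ has relative error at most $\varepsilon$.

Every convex $L$-smooth $f$ satisfies (Nesterov, 2018, Theorem 2.1.5)
$$f(v)\ge f(w)+\langle\nabla f(w),v-w\rangle+\tfrac1{2L}\|\nabla f(v)-\nabla f(w)\|^2.\tag{2}$$
Let $\gamma_k(w)=\mathbb E_{\mathcal D_k}\|\nabla\ell(w;z)\|$, so that $\Gamma=\sum_k\pi_k\gamma_k$. Averaging (2) over $\mathcal D_k$ and using $\nabla\mathcal L_k(w^{k*})=0$ gives
$$\mathbb E_{\mathcal D_k}\|\nabla\ell(w;z)-\nabla\ell(w^{k*};z)\|^2\le2LE_k(w).$$
Hence $\gamma_k\le\sigma+\sqrt{2LE_k}$, and
$$\gamma_k^2\le2\sigma^2+4LE_k,\qquad\Gamma^2\le4LV.\tag{3}$$
Assumption 2 gives $|\langle\nabla\mathcal L_j,\nabla\mathcal L_k\rangle|\le\mu\gamma_j\gamma_k$ for $j\ne k$. In particular, it implies Assumption 3.

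### A.1 Descent beyond the stability limit

**Lemma 1.** *Under Condition 1 and Assumptions 1 and 3 with $\nu\le10^{-4}$, every step $x^+=x-\eta\nabla\mathcal L(x)$ satisfies*
$$V(x^+)\le V(x)-\frac{\eta}{200}\|\nabla\mathcal L(x)\|^2+15\nu V(x^+).$$

*Proof.* By $\pi_k\le\pi_1$ and the reverse triangle inequality for the stacked vectors $(\pi_k\nabla\mathcal L_k)_k$,
$$\sum_k\pi_k\|\nabla\mathcal L_k(v)-\nabla\mathcal L_k(w)\|^2\ge\frac{(N(v)-N(w))^2}{\pi_1}.$$
Summing (2) over the clusters therefore gives
$$V(v)\ge V(w)+\langle\nabla V(w),v-w\rangle+\tfrac\eta2(N(v)-N(w))^2.\tag{4}$$

Let $y$ minimize $V(\cdot)+\|\cdot-x\|^2/(3\eta)$. Let $g,p,h$ be the gradients of $V$ at $x,y,x^+$, and let $a,q,s$ be the values of $N$ at these points, in the same order. Then $y=x-\frac32\eta p$. Applying (4) between $x$ and $y$ in both directions gives
$$V(y)\le V(x)-\tfrac32\eta\|p\|^2-\tfrac\eta2(a-q)^2,\tag{5}$$
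$$V(y)\ge V(x)-\tfrac32\eta\langle g,p\rangle+\tfrac\eta2(a-q)^2.$$
Together they imply $3\langle g,p\rangle\ge3\|p\|^2+2(a-q)^2$. The vector $e=\frac32p-g=(x^+-y)/\eta$ thus satisfies
$$\|e\|^2\le\|g\|^2-\tfrac34\|p\|^2-2(a-q)^2.\tag{6}$$
A third application of (4) gives
$$V(x^+)\le V(y)+\eta\langle h,e\rangle-\tfrac\eta2(s-q)^2.$$
Use $\langle h,e\rangle\le\frac14\|h\|^2+\|e\|^2$ and substitute (5) and (6):
$$\frac{V(x^+)-V(x)}{\eta}\le\|g\|^2+\tfrac14\|h\|^2-\tfrac94\|p\|^2-\tfrac52(a-q)^2-\tfrac12(s-q)^2.$$

Add $0.007\|g\|^2$ to both sides. Applying Assumption 3 and (3) to the three gradient norms on the right yields
$$V(x^+)-V(x)+0.007\,\eta\|g\|^2\le\eta Z+4\nu\big[1.007\,V(x)+\tfrac14V(x^+)+\tfrac94V(y)\big],$$
where
$$Z=1.01707a^2+0.2525s^2-2.2275q^2-2.5(a-q)^2-0.5(s-q)^2.$$
Maximizing over $s$ gives $0.2525s^2-0.5(s-q)^2\le0.5105q^2$. Minimizing over $q$ gives $1.717q^2+2.5(a-q)^2\ge1.0175a^2$. Hence $Z\le0$.

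Finally, $V(y)\le V(x)\le V(x^+)+\eta\|g\|^2$ by (5) and convexity. The term containing $\nu$ is therefore at most $15\nu(V(x^+)+\eta\|g\|^2)$. Since $0.007-15\nu\ge1/200$, the claim follows. □

### A.2 The loss at the proximal point

For $\tau>0$, let $M(\tau)=\min_u\{E(u)+\|u-w_0\|^2/(2\tau)\}$. For $1\le K\le m$, set
$$B_K=2\sum_{k\le K}\sqrt{\mu\pi_k}\ \text{ under Assumption 2},\qquad B_K=\sqrt{2\mu K}\ \text{ under Assumption 3}.$$
In both cases $B_K\le2\sqrt{\mu K}$.

**Lemma 2.** *Assume Condition 1, Assumption 1, and either Assumption 2 or 3. If $L\tau\mu\le1/4$, then*
$$M(\tau)\le\sum_{k>K}\pi_k\Delta_k+\frac{KR^2}{\tau}+RGB_K.$$

*Proof.* Let $u$ attain the minimum, and put $g_k=\nabla\mathcal L_k(u)$ and $p=\sum_k\pi_kg_k$. Then $u=w_0-\tau p$. Also $E(u)\le\Delta$, so $\Gamma(u)\le G$ by (3). Comparing $u$ with $w_0$ and with $w^{k*}$, convexity gives
$$E_k(u)\le\Delta_k-\tau\langle g_k,p\rangle,\qquad E_k(u)\le R\|g_k\|-\tau\langle g_k,p\rangle.\tag{7}$$
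Use the first bound for $k>K$ and the second for $k\le K$. With $S=\sum_{k\le K}\pi_k\|g_k\|$,
$$M(\tau)=E(u)+\tfrac\tau2\|p\|^2\le\sum_{k>K}\pi_k\Delta_k+RS-\tfrac\tau2\|p\|^2.$$
The lemma follows by maximizing over $\|p\|$ once we show that
$$S\le\sqrt{2K}\,\|p\|+GB_K.\tag{8}$$

Under Assumption 3, (8) follows from $S\le\sqrt K\,N(u)$ and $N(u)^2\le2(\|p\|^2+\mu G^2)$.

Under Assumption 2, we have $\langle g_k,p\rangle\ge-\mu\gamma_k(u)G$. By (3) and the first bound in (7),
$$\gamma_k(u)^2\le G^2+4L\tau\mu\,\gamma_k(u)G\le G^2+\gamma_k(u)G.$$
Thus $\gamma_k(u)\le2G$ for every $k$, and $|\langle g_j,g_k\rangle|\le\omega:=4\mu G^2$ for $j\ne k$.

Let $\mathcal J=\{k\le K:\pi_k\|g_k\|^2>\omega\}$ and $v=\sum_{k\in\mathcal J}g_k/\|g_k\|$. For $k\in\mathcal J$ we have $\sqrt\omega/\|g_k\|\le\sqrt{\pi_k}$. Therefore
$$\|v\|^2\le K+\Big(\sum_{k\le K}\sqrt{\pi_k}\Big)^2\le2K,\qquad\langle v,p\rangle\ge\sum_{k\in\mathcal J}\big(\pi_k\|g_k\|-\sqrt{\omega\pi_k}\big).$$
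The summand is nonpositive for indices $k\le K$ outside $\mathcal J$. Including those indices gives $\langle v,p\rangle\ge S-GB_K$, and Cauchy–Schwarz proves (8). □

### A.3 A bound for arbitrary frequencies

**Proposition 1.** *Assume Condition 1, Assumption 1, and either Assumption 2 or 3. Let $n=T$ for GD and $n=T^2/400$ for method (1). If $n\ge1$ and $\nu n\le10^{-4}$, then for every $1\le K\le m$,*
$$E(w_T)\le\sum_{k>K}\pi_k\Delta_k+\frac{(K\pi_1+50)LR^2}{n}+RGB_K+900\,\nu\sqrt n\,\frac{G^2}{L}.\tag{9}$$

*Proof.* Lemma 2 applies with $\tau=\eta n$, because $L\tau\mu=\nu n$. It therefore suffices to prove
$$E(w_T)\le M(\eta n)+\frac{100\Delta}{n}+900\,\nu\sqrt n\,\frac{G^2}L.\tag{10}$$
Write $V_t=V(w_t)$.

**Gradient descent.** Lemma 1 gives $V_t\le(1-15\nu)^{-T}V_0\le2V_0$ for $t\le T$. With $g_t=\nabla\mathcal L(w_t)$ and $\beta=30\nu V_0\le7.5\,\nu G^2/L$, it follows that
$$V_{t+1}\le V_t-\tfrac{\eta}{200}\|g_t\|^2+\beta.\tag{11}$$
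For any $u$, convexity gives
$$V_t-V(u)\le\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta}+\frac\eta2\|g_t\|^2.$$
Summing and using (11), we obtain for $0\le s<T$
$$\sum_{t=s}^{T-1}(V_t-V(u))\le\frac{\|w_s-u\|^2}{2\eta}+100\big(V_s-V_T+(T-s)\beta\big).\tag{12}$$
Taking $s=0$ and optimizing over $u$ shows that
$$\min_{t\le T}E(w_t)\le M(\eta T)+100\Delta/T+100\beta.$$

To pass to the last iterate, we use an earlier iterate as the comparator, as in Shamir and Zhang (2013). Let $s$ minimize $V_t$ over $0\le t\le T$, and put $\Lambda=V_T-V_s$. By (11), $\Lambda\le(T-s)\beta$ and $V_{T-i}-V_s\ge(\Lambda-i\beta)_+$ for $i\le T-s$. If $\Lambda>\beta$, then $\beta>0$ and $s<T$, and (12) with $u=w_s$ gives
$$\frac{(\Lambda-\beta)^2}{2\beta}\le\sum_{i\ge1}(\Lambda-i\beta)_+\le100T\beta.$$
In all cases $\Lambda\le\beta(1+\sqrt{200T})$. Since $\beta(101+\sqrt{200T})\le900\,\nu\sqrt T\,G^2/L$, we obtain (10).

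**Momentum.** We use the standard potential and track the accumulated error, as in Devolder et al. (2014). Let $a_t=\eta(t+1)/200$, $A_t=\sum_{i<t}a_i=\eta t(t+1)/400$, and $g_t=\nabla\mathcal L(x_t)$. Since $A_{t+1}x_t=A_tw_t+a_tv_t$, convexity gives
$$A_{t+1}V(x_t)\le A_tV_t+a_tV(u)+a_t\langle g_t,v_t-u\rangle.$$
The last term equals $\frac12\|v_t-u\|^2-\frac12\|v_{t+1}-u\|^2+\frac12a_t^2\|g_t\|^2$, and $a_t^2/2\le\eta A_{t+1}/200$. By Lemma 1, the potential $\Phi_t=A_t(V_t-V(u))+\frac12\|v_t-u\|^2$ thus satisfies
$$\Phi_{t+1}\le\Phi_t+15\nu A_{t+1}V_{t+1}.$$
With $\bar V=\max_{1\le t\le T}V_t$, we get for $1\le t\le T$
$$V_t\le V(u)+\frac{\|w_0-u\|^2}{2A_t}+15\nu T\bar V.$$
Here $15\nu T=300\nu\sqrt n\le1/2$, so the choice $u=w_0$ gives $\bar V\le2V_0$. Now take $t=T$, use $A_T\ge\eta n$, and optimize over $u$. This gives $E(w_T)\le M(\eta n)+150\,\nu\sqrt n\,G^2/L$, which implies (10). □

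### A.4 Proof of Theorems 1 and 3

We choose $C\ge1$ first and $c_0$ afterwards. For both methods, the stated $T$ gives $\lceil C\kappa\rceil\le n\le4C\kappa$. Since $\nu\le c_0/\kappa$, Proposition 1 applies once $4Cc_0\le10^{-4}$. The last term of (9) is then at most $1800\,c_0\sqrt{C/\kappa}\,G^2/L$.

**Case $0\le\alpha<1$.** Take $K=m$. Since $H\ge m^{1-\alpha}$, we have $m\pi_1\le\kappa$ and $\mu m\le c_0$. Thus
$$E(w_T)\le\frac{51LR^2}{C}+2RG\sqrt{c_0}+1800\,c_0\sqrt C\,\frac{G^2}{L}.$$
This is at most $\varepsilon\Delta_{\min}\le\varepsilon\Delta$ for large $C$ and then small $c_0$.

**Case $\alpha=1$.** Let $\Delta_\varepsilon=(1-\varepsilon)\Delta_{\max}+\varepsilon\Delta_{\min}$, so that $1-\theta=(1-\varepsilon)\Delta_{\max}/\Delta_\varepsilon$. Take $K=\lceil C\kappa\rceil$, which is at most $m$ for large $m$. Then
$$\begin{aligned}\varepsilon\Delta-\sum_{k>K}\pi_k\Delta_k&=\varepsilon\sum_{k\le K}\pi_k\Delta_k-(1-\varepsilon)\sum_{k>K}\pi_k\Delta_k\\&\ge\frac{\varepsilon\Delta_{\min}\log K-(1-\varepsilon)\Delta_{\max}\log(m/K)}{H}\\&=\frac{\Delta_\varepsilon\log(K/\kappa)}{H}\ \ge\ \frac{\Delta_{\min}\log C}{H}.\end{aligned}$$
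Choose $\log C=4LR^2/\Delta_{\min}$. It remains to bound the last three terms of (9) by $4LR^2/H$ in total.

For large $m$ we have $n\ge50H$ and $\sqrt\kappa\ge H$. The second term of (9) is then at most $2LR^2/H$. For the third term, Assumption 2 gives
$$B_K\le4\sqrt{\mu K/H}\le4\sqrt{2Cc_0}/H,$$
while Assumption 3 with the reduced tolerance gives $B_K\le2\sqrt{Cc_0}/H$. For small $c_0$, the third and fourth terms are therefore each at most $LR^2/H$.

**Case $\alpha>1$.** Fix $K_0$ with $\Delta_{\max}\sum_{k>K_0}k^{-\alpha}\le\varepsilon\Delta_{\min}/2$, and take $K=\min(m,K_0)$. The first term of (9) is at most $\varepsilon\Delta_{\min}/2$. The other terms sum to at most
$$\frac{(K_0+50)LR^2}{C}+2RG\sqrt{c_0K_0}+1800\,c_0\sqrt C\,\frac{G^2}{L},$$
which is at most $\varepsilon\Delta_{\min}/2$ for large $C$ and then small $c_0$. □

### A.5 Proof of Corollary 1

Let $U$ have columns $u_k$, and put $A=U^\top U-I$. We use the restricted isometry theorem for random sign matrices (Baraniuk et al., 2008). It gives absolute constants $C_1,c_1>0$ such that, if $d\ge C_1s\log m$, then with probability at least $1-2e^{-c_1d}$ every principal submatrix of $A$ of size at most $2s$ has operator norm at most $1/200$.

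The extension to dense vectors is standard (compare Loh and Wainwright, 2012). Split $x\in\mathbb R^m$ into blocks $x^{(i)}$ of $s$ coordinates, in decreasing order of magnitude. Then $\|x^{(i+1)}\|_2\le\|x^{(i)}\|_1/\sqrt s$, so $\sum_i\|x^{(i)}\|_2\le\|x\|_2+\|x\|_1/\sqrt s$. Hence
$$|x^\top Ax|\le\frac1{200}\Big(\sum_i\|x^{(i)}\|_2\Big)^2\le\frac{\|x\|_2^2}{100}+\frac{\|x\|_1^2}{100s}.$$
For $x_k=\pi_k\phi_k'(\langle u_k,w\rangle)$ we have $Ux=\nabla\mathcal L(w)$, $\|x\|_2=N(w)$, and $\|x\|_1=\Gamma(w)$. Assumption 3 thus holds with $\mu=1/(100s)$. Condition 1 and Assumption 1 hold because $\|u_k\|=1$. Take $s=\lceil\kappa H^2/c_0\rceil$ and apply Theorem 3. □

## B Proofs of the lower bounds

All instances have $w_0=0$, one sample per cluster, and a common minimizer with zero loss. Thus $\sigma=0$ and the relative error is $E/\Delta$.

For a small constant $b>0$, let $K=\lfloor b\kappa^{1/\alpha}\rfloor$. Set $\Delta_k=\Delta_{\min}$ for $k\le K$ and $\Delta_k=\Delta_{\max}$ for $k>K$. Write $\Pi=\sum_{k>K}\pi_k$.

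If $\alpha=1$, then $\Pi\to\theta$. The bounds $\sum_{k\le K}1/k\le\log K+1$ and $\sum_{K<k\le m}1/k\ge\log(m/K)-1$ give
$$\Pi\Delta_{\max}-\varepsilon\Delta\ge\frac{\Delta_\varepsilon(\log(1/b)-1)}{H}.\tag{13}$$
If $\alpha<1$, then $\Pi\to1-b^{1-\alpha}$. For small $b$ and large $m$,
$$\Pi\Delta_{\max}-\varepsilon\Delta\ge\tfrac12(1-\varepsilon)\Delta_{\max}.\tag{14}$$

We also use the classical reduction to Krylov spaces (Nemirovsky, 1992), in the following form.

**Lemma 3.** *Let $f$ be a quadratic on $\mathbb R^{d_0}$ with Hessian $A$, and let $\mathcal K_t=\operatorname{span}\{A^i\nabla f(0):0\le i<t\}$. For any deterministic method making $T$ queries in dimension $d\ge d_0+T+1$, there is a linear isometry $U:\mathbb R^{d_0}\to\mathbb R^d$ such that its output $\hat w$ on $f(U^\top\cdot)$ satisfies $U^\top\hat w\in\mathcal K_T$.*

*Proof.* We build $U$ as the method runs. After query $x_t$, extend $U$ isometrically from $\mathcal K_{t-1}$ to $\mathcal K_t$, taking any new image direction orthogonal to $x_1,\dots,x_t$. After the output, extend $U$ to $\mathbb R^{d_0}$ with directions orthogonal to all queries and to $\hat w$. The dimension leaves room for these choices.

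Then $U^\top x_t$ lies in $\mathcal K_{t-1}$ and is determined by the part of $U$ fixed before query $t$. Since $\nabla f(\mathcal K_{t-1})\subseteq\mathcal K_t$, the answer to that query does not depend on later choices. The construction is therefore consistent, and $U^\top\hat w\in\mathcal K_T$. □

Composing the cluster losses with $U^\top$ preserves all our hypotheses, including strong separation. For (b) and (c), it thus suffices to show that $E>\varepsilon\Delta$ on $\mathcal K_T$.

### B.1 Proof of Theorem 2(a) for gradient descent

Take $\mathcal L_k(w)=\frac L2\big(w_k-\sqrt{2\Delta_k/L}\big)^2$. For $k>K$ and large $m$, each step multiplies $\mathcal L_k$ by a factor in $[1-4k^{-\alpha},1]$. After $T$ steps,
$$E\ge\Pi\Delta_{\max}-4T\Delta_{\max}\sum_{k>K}\pi_kk^{-\alpha}.$$
The sum is at most $1/(KH)$ if $\alpha=1$, and at most $K^{-\alpha}$ if $\alpha<1$. By (13) and (14), $E>\varepsilon\Delta$ whenever $T\le c'\kappa$ with $c'$ small. □

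### B.2 Proof of Theorem 2(b) for first-order methods

Set $J=K$ if $\alpha=1$ and $J=m$ otherwise. Let
$$\delta=J^{-\alpha},\qquad j=\lceil1/\alpha\rceil,\qquad T=\Big\lfloor\frac1{(j+2)\sqrt{2\delta}}\Big\rfloor,\qquad\zeta=\min\Big\{\frac12,\ \frac{LR^2}{2\Delta_{\max}}-1\Big\}>0.$$
This $T$ has order $\sqrt\kappa$, and a lower bound for it covers all smaller budgets.

**The instance.** Let $\lambda_0=1$ and $\rho_0=1-\zeta$. Let $\lambda_1,\dots,\lambda_{T+1}$ be the Gauss–Legendre nodes of $[1/2,1]$, with their positive weights $\rho_i$ scaled to sum to $\zeta$. This quadrature is exact up to degree $2T+1$. Define
$$\mathcal L_k(w)=\Delta_k\sum_i\rho_i\Big(1-\frac{w_{k,i}}{r_{k,i}}\Big)^2,\qquad r_{k,i}^2=\frac{2\Delta_k\rho_i}{L\lambda_i}.$$
The clusters use disjoint coordinates, with curvatures $L\lambda_i\le L$ and gaps $\Delta_k$. Moreover, $\sum_ir_{k,i}^2\le2\Delta_{\max}(1+\zeta)/L\le R^2$. All hypotheses therefore hold.

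For $w\in\mathcal K_T$, there is a polynomial $P$ of degree at most $T$ with $P(0)=1$ and $1-w_{k,i}/r_{k,i}=P(k^{-\alpha}\lambda_i)$. Exactness of the quadrature gives
$$\pi_k\mathcal L_k(w)\ge\frac{2\zeta\Delta_{\min}}{H}\int_{k^{-\alpha}/2}^{k^{-\alpha}}P(x)^2\,dx.$$
Fix $x\in[\delta,1]$ and put $y=x^{-1/\alpha}\in[1,J]$. The interval of integration contains $x$ for every integer $k\in[y/2,y]$, and there are at least $y/4$ such integers. Hence
$$\sum_{k\le J}\pi_k\mathcal L_k(w)\ge\frac{\zeta\Delta_{\min}}{2H}\,I,\qquad I:=\int_\delta^1P(x)^2x^{-1/\alpha}\,dx.\tag{15}$$

**A polynomial inequality.** Define the degree-$T$ polynomial $\varphi$ by
$$\varphi(\sin^2t)=\frac{\sin((2T+1)t)}{(2T+1)\sin t}.$$
It satisfies $\varphi(0)=1$ and $\varphi(x)^2\le\min\{1,1/(T^2x)\}$ on $(0,1]$. Put $Q=P\varphi^j$. Then $Q(0)=1$, $\deg Q\le(j+1)T$, and
$$Q(x)^2\le P(x)^2\min\{1,(T^2x)^{-1/\alpha}\}.$$
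Expansion in Legendre polynomials and Cauchy–Schwarz give $\|Q\|_\infty^2\le(\deg Q+1)^2\int_0^1Q^2$, where the supremum is over $[0,1]$. Splitting the integral at $\delta$,
$$\|Q\|_\infty^2\le(j+2)^2T^2\big(\delta\|Q\|_\infty^2+T^{-2/\alpha}I\big).$$
Since $(j+2)^2T^2\delta\le1/2$,
$$1\le\|Q\|_\infty^2\le2(j+2)^2\,T^{2-2/\alpha}I.\tag{16}$$

**Case $\alpha<1$.** By (16), $I=\Omega(m^{1-\alpha})=\Omega(H)$, with a constant depending only on $\alpha$. Then (15) gives $E\ge2\varepsilon_0\Delta_{\max}>\varepsilon_0\Delta$, for some $\varepsilon_0>0$ independent of $m$ and $\varepsilon$.

**Case $\alpha=1$.** Here $\deg Q\le2T$, $18T^2\le K$, and $\|Q\|_\infty\le\sqrt{18I}$. Markov's inequality on $[0,1]$ states that $\|Q'\|_\infty\le2(\deg Q)^2\|Q\|_\infty$, so $\|Q'\|_\infty\le2K\sqrt I$. For $0\le x\le1/k$, it follows that
$$P(x)^2\ge Q(x)^2\ge2Q(x)-1\ge1-4K\sqrt I/k.$$
Apply this to the clusters $k>K$, use $\sum_{k>K}k^{-2}\le1/K$, and add (15):
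$$E\ge\Pi\Delta_{\max}+\frac1H\Big(\frac{\zeta\Delta_{\min}}2I-4\Delta_{\max}\sqrt I\Big)\ge\Pi\Delta_{\max}-\frac{8\Delta_{\max}^2}{\zeta\Delta_{\min}H}.$$
By (13), this exceeds $\varepsilon\Delta$ when $b$ is a small enough constant. □

### B.3 Proof of Theorem 2(c) for the orthogonality threshold

**Directions that cancel.** Let $\bar\pi=(\pi_k/\Pi)_{k>K}$, and let $\xi=\pi_{K+1}/\Pi$ be its largest entry. Since $\Pi$ is bounded away from zero and $\pi_{K+1}\le b^{-\alpha}\mu_*$, we have $\xi=O(\mu_*)$. In particular, $\xi\to0$.

For $k>K$, put $u_k=e_k-\bar\pi\in\mathbb R^{m-K}$, with coordinates indexed by $K+1,\dots,m$. Using $\|\bar\pi\|^2\le\xi$,
$$\sum_{k>K}\bar\pi_ku_k=0,\qquad1-2\xi\le\|u_k\|^2\le1+\xi,\qquad|\langle u_j,u_k\rangle|\le2\xi\quad(j\ne k).$$

**The instance.** Given $T$ and a large number $W$, define $D$ on $\mathbb R^{T+1}$ by
$$Dy=\big(y_1,\ \sqrt W(y_2-y_1),\ \dots,\ \sqrt W(y_{T+1}-y_T)\big).$$
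Choose $\delta>0$ with $\delta^2\|D\|^2\le\xi$, and fix $r$ with $\sqrt{2\Delta_{\max}/L}<r<R$. The parameters are $x\in\mathbb R^K$, $X\in\mathbb R^{(T+1)\times(m-K)}$, and $y\in\mathbb R^{T+1}$. With $A_k(X,y)=Xu_k+\delta Dy$, set
$$\mathcal L_k=\Delta_{\min}(1-x_k/r)^2\quad(k\le K),\qquad\mathcal L_k=\Delta_{\max}\|e_1-A_k(X,y)/r\|^2\quad(k>K).$$
All losses vanish at $x=r\mathbf 1$, $X=0$, $y=(r/\delta)\mathbf 1$.

**The hypotheses.** We have $A_jA_k^*=\langle u_j,u_k\rangle\,\mathrm{Id}+\delta^2DD^\top$. Thus $\|A_jA_k^*\|\le3\xi$ for $j\ne k$, and the eigenvalues of $A_kA_k^*$ lie in $[1-2\xi,1+2\xi]$.

For $k>K$, the loss $\mathcal L_k$ therefore has smoothness constant at most $2\Delta_{\max}(1+2\xi)/r^2$ and a minimizer of norm at most $r/\sqrt{1-2\xi}$. For large $m$ these are at most $L$ and $R$, uniformly in $T$ and $W$. Its gradients lie in the range of $A_k^*$, so cosines between rare clusters are at most $3\xi/(1-2\xi)\le C'\mu_*$ in absolute value. Each frequent cluster satisfies Condition 1 and Assumption 1 by the choice of $r$, and is orthogonal to all other clusters.

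**The lower bound.** Since $\sum_k\bar\pi_ku_k=0$, the cross terms cancel:
$$\sum_{k>K}\pi_k\mathcal L_k=\Pi\Delta_{\max}\Big(\|e_1-D\tilde y\|^2+\frac1{r^2}\sum_{k>K}\bar\pi_k\|Xu_k\|^2\Big),\qquad\tilde y=\frac{\delta y}r.$$
The Hessian of $\mathcal L$ is thus block diagonal in $(x,X,y)$, with a tridiagonal $y$-block. The $y$-part of $\nabla\mathcal L(0)$ is a multiple of $e_1$. Every point of $\mathcal K_T$ therefore has $\tilde y_{T+1}=0$, and so
$$1=(1-\tilde y_1)+\sum_{i=1}^T(\tilde y_i-\tilde y_{i+1}).$$
By Cauchy–Schwarz, $1\le(1+T/W)\|e_1-D\tilde y\|^2$. Hence $E\ge\Pi\Delta_{\max}/(1+T/W)$ on $\mathcal K_T$. By (13) and (14), this exceeds $\varepsilon\Delta$ once $W$ is large enough. □
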